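\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RN}{R_{\mathcal N}}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\rank}{rank}

\title{Sharp Bounds for Numbers of Linear Regions of Graph Convolutional Networks via the Entropy of Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known lower and upper bounds for the maximal number of linear regions of a multi-layer graph convolutional network (GCN) differ by a factor exponential in the number of input features. We remove this exponential gap for every graph and every depth. With $d$ input features, an aggregation matrix of rank $r$, and $n=dr$, a GCN with large widths $N_1,\dots,N_L$ has at most $e^{n\HH_L}\prod_l(eN_l/n)^n$ regions, and this is attained up to a factor polynomial in $d$. Here $\HH_L$ is the largest total entropy of the positions of a random walk on the graph whose starting point obeys a rank constraint. We also find the exact leading constant for two layers with invertible aggregation, and we find it up to an exponentially small relative error for every fixed depth on almost all graphs. On such graphs the true number is close to the earlier upper bound. On graphs with a bottleneck, by contrast, multiplying the bounds of the individual layers can overcount exponentially.
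\end{abstract}

\section{Introduction}

A graph convolutional network (GCN) \cite{kipf} with ReLU activation computes a piecewise linear function of its node features. As for other architectures \cite{pascanu,montufar,xiong}, one can measure its expressivity by the largest possible number of linear regions. Two restrictions separate this problem from the fully connected one: a node sees only its neighbors, and all nodes use the same weights and biases. This paper determines how the graph affects the count.

\paragraph{Known Bounds for GCNs}
Consider a graph with $D_0$ nodes whose normalized adjacency matrix $\hat A$ has rank $r$. Take $d$ input features and widths $N_1,\dots,N_L\ge d$, and put $n=dr$. The main theorem of Chen, Wang and Xiong \cite{cwx} bounds the maximal number $\RN$ of regions by
\begin{equation}\label{eq:old}
R'\prod_{l=1}^{L-1}\left\lfloor\frac{N_l}{d}\right\rfloor^{n}\ \le\ \RN\ \le\ R''\prod_{l=2}^{L}\sum_{j=0}^{dD_0}\binom{D_0N_l}{j},
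\end{equation}
where $R'$ and $R''$ are the one-layer maxima for widths $N_L$ and $N_1$. For invertible $\hat A$, the ratio of the two sides tends to $(n^n/n!)^{L-1}\approx e^{n(L-1)}$ as the widths grow. For singular $\hat A$, the two sides have different orders in the widths. Beyond the one-layer factors, neither side depends on the edges except through $r$.

\paragraph{Regions and Walks}
A vertex of the arrangement created by one layer is determined by $n$ neurons. Think of them as $n$ tokens placed on the nodes. We show that a deep GCN can combine vertices of consecutive layers whenever each token moves by at most one edge. We also show that no other mechanism produces exponentially more regions. The count therefore becomes a problem about walks on the graph.

\paragraph{Contributions}
\begin{itemize}
\item For every graph and depth we prove lower and upper bounds with the same exponential rate, given by a concave maximization over random walks (Theorem~\ref{thm:main}).
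\item We find the exact leading constant for one layer on every graph, and for two layers when $\hat A$ is invertible (Theorem~\ref{thm:shallow}).
\item On almost all graphs, for every $d\ge1$ and every fixed depth, we show that the leading constant of the upper bound in \eqref{eq:old} is correct up to an exponentially small relative error (Theorem~\ref{thm:typical}). The small simulations in \cite{cwx} had pointed to the lower bound.
\item We exhibit trees on which the product of the layer-wise bounds is exponentially too large, even after ranks and receptive fields are taken into account (Theorem~\ref{thm:tree}).
\end{itemize}
Our constructions use one bias per channel, shared by all nodes.

\section{Preliminary}\label{sec:pre}

We write $[m]=\{1,\dots,m\}$ and $(q)_n=q(q-1)\cdots(q-n+1)$, and $x(S)=\sum_{i\in S}x_i$ for a vector $x$. Logarithms are natural, and $H(p)=-\sum_ip_i\log p_i$.

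Let $G$ be a finite simple graph with adjacency matrix $A$. Put $\hat A=M^{-1/2}(I+A)M^{-1/2}$, where $M$ is the diagonal matrix of row sums of $I+A$. With $N_0=d$ and $\sigma(t)=\max(t,0)$, the GCN $\mathcal N$ is
\begin{equation}\label{eq:gcn}
X^{(l)}=\sigma\bigl(\hat AX^{(l-1)}W_l+\one b_l^\top\bigr),\qquad W_l\in\R^{N_{l-1}\times N_l},\quad b_l\in\R^{N_l},\quad l\in[L].
\end{equation}

\begin{definition}[Linear regions, as in \cite{cwx}]
Prescribe a sign $+$ or $-$ for the pre-activation of every neuron. If the set of inputs $X^{(0)}$ with these strict signs is nonempty, it is a \emph{linear region}. The maximum number of linear regions over all weights and biases is $\RN$.
\end{definition}

Two nodes are \emph{twins} if they have the same closed neighborhood. Twins have equal rows and equal columns in $\hat A$, and hence equal features in all layers $l\ge1$. Let $V=[D]$ be the set of twin classes, with sizes $\mu_j$, and put $P_{ij}=\hat A_{ij}\mu_j$, using any representatives. Replacing the input by its class averages turns \eqref{eq:gcn} into the same recursion with $P$ in place of $\hat A$, and does not change the number of regions. We work with $P$ from now on and call the elements of $V$ nodes. If there are no twins, then $D=D_0$ and $P=\hat A$.

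The matrix $P$ has rank $r$, nonnegative entries, positive diagonal, symmetric support and distinct rows. It is similar to a symmetric matrix, so $P$ and $P^l$ have the same left kernel. Hence \emph{the rows of $P^l$ are distinct for all $l\ge1$}.

For $S\subseteq V$, let $\rho(S)$ be the rank of the rows of $P$ indexed by $S$. A \emph{basis} is a set of $r$ nodes of rank $r$. Let $B(S)=\{j:P_{ij}>0\text{ for some }i\in S\}$ be the closed neighborhood of $S$, with iterates $B^t(S)$ and $B^0(S)=S$. A \emph{walk} is a sequence $(i_1,\dots,i_L)$ with $i_{l+1}\in B(i_l)$, so it may stay in place. Throughout, $n=dr$.

\begin{definition}[Walk entropy]
For a probability distribution on walks, let $p_l$ be the law of $i_l$. The distribution is \emph{admissible} if $p_1(S)\le\rho(S)/r$ for all $S\subseteq V$. Put
\[
\HH_L=\max\Bigl\{\sum_{l=1}^LH(p_l):\ \text{the distribution is admissible}\Bigr\}.
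\]
\end{definition}

\begin{remark}\label{rem:H}
The number $\HH_L$ depends only on $G$ and $L$. A walk that stays at a uniformly chosen element of a basis is admissible, so $L\log r\le\HH_L\le L\log D$. The upper value is attained if $r=D$. It is also attained if $G$ is vertex-transitive, by averaging over automorphisms.
\end{remark}

We need a discrete counterpart. Given $n$ walks, let $k_{l,i}$ be the number of them at node $i$ at time $l$, and write $k_l=(k_{l,i})_{i\in V}$. Let $\KK$ be the set of tables $k$ that arise in this way and satisfy $k_1(S)\le d\rho(S)$ for all $S$. By Hall's theorem, these are exactly the nonnegative integer tables with
\begin{equation}\label{eq:hall}
k_l(V)=n,\qquad k_1(S)\le d\rho(S),\qquad k_{l+1}(S)\le k_l(B(S))\qquad(S\subseteq V).
\end{equation}
Let $\mathcal Q_l$ be the set of $x\in\mathbb Z_{\ge0}^V$ with $x(S)\le d\rho(B^{l-1}(S))$ for all $S$. Define
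\[
K=\sum_{k\in\KK}\ \prod_{l,i}\frac1{k_{l,i}!},\qquad\qquad C_l=\sum_{x\in\mathcal Q_l,\ x(V)=n}\ \prod_i\frac1{x_i!}.
\]
Finally, $\underline c$ and $\overline c$ denote the lower and upper limits of $\RN/(N_1\cdots N_L)^n$ as $\min_{l\ge1}N_l\to\infty$, with $G,d,L$ fixed. All proofs are in the appendices.

\section{Number of Linear Regions for One-Layer and Two-Layer GCNs}

For shallow networks the leading constant can be given exactly.

\begin{theorem}\label{thm:shallow}
Fix $G$ and $d$, and let the widths tend to infinity.

(i) If $L=1$, then $\RN\sim C_1N_1^n$.

(ii) If $L=2$ and $r=D$, then
\[
\RN\sim\frac{(N_1N_2)^n}{(d!)^D}\sum_x\prod_{i\in V}\frac1{x_i!},
\]
where $x$ runs over the vectors in $\mathbb Z_{\ge0}^V$ with $x(V)=n$ and $x(S)\le d\,\#B(S)$ for all $S$.
\end{theorem}

\begin{remark}
For $d=1$, the constant $C_1$ is the number of bases. The one-layer formula $(\sum_{j\le d}\binom{N_1}j)^r$ in the arXiv version of \cite{cwx} uses the assertion that the distinct rows of $\hat A$ are independent, that is, $r=D$. This is a real restriction. The path on five nodes has no twins, but the kernel of $I+A$ is spanned by $(1,-1,0,1,-1)$. There are four bases, so for $d=1$ the maximum is asymptotic to $4N_1^4$ and is not $(N_1+1)^4$.
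\end{remark}

\section{Bounds of the Number of Linear Regions for Multi-Layer GCNs}

Our main result holds for all graphs and all depths.

\begin{theorem}\label{thm:main}
Let $\nu=d$ if $r=D$, and $\nu=n$ otherwise. Assume that $N_l\ge16\nu$ for all $l\in[L]$, and put
\[
\Phi=e^{n\HH_L}\prod_{l=1}^L\Bigl(\frac{eN_l}{n}\Bigr)^n.
\]
Then
\begin{equation}\label{eq:main}
\bigl(e^2\sqrt{d+1}\bigr)^{-DL}\prod_{l=1}^L\Bigl(1-4\sqrt{\nu/N_l}\Bigr)^{n}\ \le\ \frac{\RN}{\Phi}\ \le\ 1.
\end{equation}
In particular, for a fixed graph, as $d\to\infty$ and $\min_{l\ge1}N_l/d\to\infty$, uniformly in $L$,
\begin{equation}\label{eq:rate}
\RN^{1/(nL)}\sim\frac{e^{1+\HH_L/L}}{r}\cdot\frac{(N_1\cdots N_L)^{1/L}}{d}.
\end{equation}
\end{theorem}

The first factor on the right of \eqref{eq:rate} lies between $e$ and $eD/r$. For the six-cycle, where $r=4$, it is $3e/2$. The corresponding factor for the folding layers in the lower bound \eqref{eq:old} is $1$.

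Theorem~\ref{thm:main} follows from two explicit estimates. The first has no condition on the widths.

\begin{theorem}\label{thm:upper}
(i) For every choice of positive numbers $c_{l,i}$,
\[
\RN\le\exp\Bigl(\max_{k\in\KK}\sum_{l,i}c_{l,i}k_{l,i}\Bigr)\prod_{l,i}\bigl(1+e^{-c_{l,i}}\bigr)^{N_l}.
\]
(ii) We also have $\RN\le\prod_{l=1}^L\sum_{x\in\mathcal Q_l}\prod_{i\in V}\binom{N_l}{x_i}$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $q_l,m_l$ be positive integers with $q_l(m_l+3)+1\le N_l$.

(i) For every graph, $\RN\ge K\prod_{l=1}^L(q_l)_n\,m_l^n$.

(ii) If $r=D$, then also $\RN\ge\prod_{l=1}^L\bigl(\binom{q_l}{d}m_l^d\bigr)^D$.
\end{theorem}

\begin{corollary}\label{cor:const}
For all $G,d,L$, we have $K\le\underline c\le\overline c\le C_1\cdots C_L$.
\end{corollary}

The constant $K$ is never smaller than the leading constant $C_1d^{-n(L-1)}$ of the lower bound in \eqref{eq:old}. To see this, keep only the tables with equal rows, and use $x!\le d^x$ for $x\le d$.

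\paragraph{Outline for the proof of Theorem~\ref{thm:main}}
For the upper bound we give each neuron a time interval of length $c_{l,i}$, placed before the intervals of the neurons that feed it. We remove neurons by deletion and contraction in order of time, so different layers are interleaved. This bounds the number of regions by a number of sets of neurons, each of which weighs no more than some family of $n$ walks. The maximizer of the entropy supplies the weights.

For the lower bound, each layer consists of thin bundles of parallel hyperplanes. A bundle computes a zigzag that vanishes outside it. Inactive bundles then send no signal to neighboring nodes, and all folds are centered at zero, which is compatible with shared biases. One extra channel separates nodes that would otherwise have coinciding hyperplanes. Every table in $\KK$ contributes regions, and an integral rounding of the optimal random walk gives \eqref{eq:main}.

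\section{Expressivity Comparison of Different Architectures and Graphs}

\subsection{GCNs vs Fully Connected NNs}

Suppose that $\hat A$ is invertible. A fully connected layer with $DN_l$ neurons multiplies the number of regions in $\R^n$ by at most $(1+o(1))(DN_l)^n/n!$. Using this for all layers after the first gives
\[
C^*=\frac1{(d!)^D}\Bigl(\frac{D^n}{n!}\Bigr)^{L-1},
\]
the leading constant of the upper bound in \eqref{eq:old}.

\begin{theorem}\label{thm:typical}
(i) If $G$ is connected and $\hat A$ is invertible, then
\[
\bigl(1-L2^De^{-d/D}\bigr)C^*\le\underline c\le\overline c\le C^*.
\]
(ii) As $D\to\infty$, a proportion $1-o(1)$ of the labelled graphs on $D$ nodes have invertible $\hat A$ and satisfy, for all $d\ge1$ and $L\ge1$,
\[
\bigl(1-LD^2e^{-dD/450}\bigr)C^*\le\underline c\le\overline c\le C^*.
\]
\end{theorem}

On a typical graph, each wide GCN layer after the first therefore essentially attains the bound for a fully connected layer with the same number of neurons. It does so with $D^2$ times fewer weights.

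\subsection{Graphs with a Bottleneck}

One might expect the product $C_1\cdots C_L$ to be correct in general, since it already accounts for ranks and receptive fields. It is not. For $s\ge2$, let $G_s$ be the tree with two adjacent hubs, with $s$ paths of length two attached to the first hub and $s$ leaves attached to the second.

\begin{theorem}\label{thm:tree}
Fix $L$ and let $s\to\infty$. On $G_s$ we have $\HH_L=L\log(2\sqrt2\,s)+o(1)$. If $L\ge5$, then
\[
\liminf_{d\to\infty}\frac1n\log\frac{C_1\cdots C_L}{\overline c}\ \ge\ \frac{L-4}{2}\log\frac98-o(1).
\]
\end{theorem}

From the fifth layer on, every node of $G_s$ sees the whole input. But to spread the tokens evenly, many of them must first gather on the hubs, and this costs more entropy than it gains.

\section{Examples}

Table~\ref{tab} evaluates Theorem~\ref{thm:shallow}(ii) on the two graphs used in the experiments of \cite{cwx}. The sum in that theorem is $1/n!$ times the number of words in $V^n$ whose letter counts $x$ satisfy the constraints. For the path on three nodes the constraints are $x_1,x_3\le2d$. They leave $27-2$ words for $d=1$ and $729-26$ words for $d=2$. For the path on four nodes with $d=1$ they are $x_1,x_4\le2$ and $x_1+x_2,\,x_3+x_4\le3$, which leave $256-48$ words.

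\begin{table}[h]
\centering
\caption{Coefficient of $(N_1N_2)^n$ for two-layer GCNs.}\label{tab}
\vspace{2mm}
\begin{tabular}{lc|ccc}
\toprule
Graph & $d$ & Lower bound in \eqref{eq:old} & Exact value & Upper bound in \eqref{eq:old}\\
\midrule
Path, 3 nodes & 1 & $1$ & $25/6$ & $27/6$\\
Path, 3 nodes & 2 & $1/512$ & $703/5760$ & $729/5760$\\
Path, 4 nodes & 1 & $1$ & $26/3$ & $32/3$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Linear Regions}
Pascanu et al.\ \cite{pascanu} counted regions of ReLU networks through hyperplane arrangements \cite{zaslavsky}. Folding by zigzags is due to Mont\'ufar et al.\ \cite{montufar}, and Serra et al.\ \cite{serra} refined both the construction and the upper bound. Our construction builds on that folding idea. Arrangements of parallel families, whose vertex count $\binom qd m^d$ appears in Theorem~\ref{thm:lower}(ii), were used by Goujon et al.\ \cite{goujon}. Matching orders of growth are known for maxout networks \cite{mrz} and for piecewise linear Kolmogorov--Arnold networks \cite{suliu}. Xiong et al.\ \cite{xiong} bounded arrangements whose normals lie in prescribed subspaces. Theorem~\ref{thm:upper}(ii) also follows by applying their result to each layer. The new upper bound is part (i), which couples the layers. Its basic step is the classical deletion--contraction recursion, organized as in the usual inductive proof of the Sauer--Shelah--Pajor lemma.

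\paragraph{Graph Neural Networks}
Bodnar et al.\ \cite{bodnar} counted the regions of one graph layer with invertible aggregation and no bias. The closest work is \cite{cwx}, which treats biases and proves \eqref{eq:old}. The lower bound construction in its arXiv version lets the bias depend on the node. Pham and Garg \cite{pham} obtained lower and upper bounds for general ReLU message passing networks by tropical methods. To our knowledge, neither the rate \eqref{eq:rate} nor the two-layer constant has been determined before. Alon and Yahav \cite{alon} identified graph bottlenecks as an obstacle to message passing, and Theorem~\ref{thm:tree} shows a related effect on the number of regions.

\section{Discussion}

The exponential rate of the maximal number of linear regions of a wide GCN is determined by the walk entropy of its graph. Two questions remain open. 1) For $L\ge3$, and for $L=2$ with $r<D$, we do not determine the exact leading constant on a general graph. We locate it within a factor $(e^2\sqrt{d+1})^{DL}$, and more closely in the cases of Theorem~\ref{thm:typical}. 2) When $r=D$, the width condition in Theorem~\ref{thm:main} does not depend on the graph. When $r<D$, we need widths of order $dr$, and we do not know whether this can be reduced.

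\appendix

\section{Proof of the Upper Bounds}

A neuron is a triple $u=(l,i,a)$ with $l\in[L]$, $i\in V$ and $a\in[N_l]$. Fix the parameters, and let $z_u$ be the pre-activation of $u$ as a function of the input $X\in\R^{D\times d}$. Call $(l,i,a)$ an \emph{ancestor} of $(l',j,b)$ if $l<l'$ and $i\in B^{l'-l}(j)$. A set $U$ of neurons is \emph{closed} if it contains all ancestors of its members.

A \emph{cell} of a closed set $U$ is a nonempty set of inputs obtained by prescribing a strict sign for each $z_u$, $u\in U$. By induction on the layers, a cell is open and convex, and $z_v$ is affine on it whenever all ancestors of $v$ lie in $U$.

Let $J$ be a set of neurons outside $U$ whose ancestors all lie in $U$. Define $Z(U,J)$ as the number of cells of $U$ on which the functions $z_v$, $v\in J$, have linearly independent gradients and a common zero. Then $Z(U,J)\le Z(U,J')$ for $J'\subseteq J$.

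Call a set $J$ of neurons \emph{free} if every $J'\subseteq J$ satisfies
\[
\#J'\le d\,\rho\Bigl(\bigcup_{(l,i,a)\in J'}B^{l-1}(i)\Bigr).
\]
The function $z_{(l,i,a)}$ depends only on the rows of $PX$ indexed by $B^{l-1}(i)$. The entries of the rows indexed by $S$ span a space of linear forms of dimension $d\rho(S)$. Hence $Z(U,J)=0$ unless $J$ is free.

\begin{lemma}\label{lem:dc}
If $u\in U$ is not an ancestor of any member of $U\cup J$, then
\[
Z(U,J)\le Z(U\setminus\{u\},J)+Z(U\setminus\{u\},J\cup\{u\}).
\]
\end{lemma}

\begin{proof}
The set $U\setminus\{u\}$ is closed and contains the ancestors of $J\cup\{u\}$. Each of its cells $C$ contains at most two cells of $U$. If one of them is counted on the left, then $C$ is counted by the first term. If both are counted, then the affine function $z_u$ takes both signs on the convex set $C\cap\{z_v=0\text{ for all }v\in J\}$. It therefore vanishes somewhere on that set, and its gradient is outside the span of the gradients of the $z_v$. So $C$ is also counted by the second term.
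\end{proof}

A \emph{schedule} is a family of nonempty intervals $[\alpha_{l,i},\omega_{l,i})$ such that $\omega_{l+1,j}\le\alpha_{l,i}$ whenever $j\in B(i)$. The neuron $u=(l,i,a)$ receives the interval $[\alpha_u,\omega_u)=[\alpha_{l,i},\omega_{l,i})$. Thus
\begin{equation}\label{eq:anc}
\alpha_u\ge\omega_v\quad\text{whenever $u$ is an ancestor of $v$.}
\end{equation}
For a set $I$ of neurons put $I[t]=\{u\in I:\alpha_u\le t<\omega_u\}$. Call $I$ \emph{feasible} if $I[t]$ is free for all $t\in\R$.

\begin{lemma}\label{lem:sweep}
For every schedule, the number of linear regions is at most the number of feasible sets.
\end{lemma}

\begin{proof}
List the neurons as $u_1,\dots,u_h$ so that $t_s=\alpha_{u_s}$ is nondecreasing, and put $t_0=t_1$. By \eqref{eq:anc}, the set $U_s=\{u_{s+1},\dots,u_h\}$ is closed and contains all ancestors of $I[t_s]$, for any $I$. We show by induction on $s$ that the number of regions is at most
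\begin{equation}\label{eq:sweep}
\sum_{\text{feasible }I\subseteq\{u_1,\dots,u_s\}}Z(U_s,I[t_s]).
\end{equation}
For $s=0$ this sum is $Z(U_0,\varnothing)$, which is the number of regions.

Consider a term of \eqref{eq:sweep} with $s<h$. Put $u=u_{s+1}$, $t=t_{s+1}$ and $I'=I\cup\{u\}$. All intervals of $I$ start by time $t_s$, so $I[t]\subseteq I[t_s]$. By \eqref{eq:anc}, $u$ is not an ancestor of any member of $U_s\cup I[t]$. Lemma~\ref{lem:dc} gives
\[
Z(U_s,I[t_s])\le Z(U_s,I[t])\le Z(U_{s+1},I[t])+Z(U_{s+1},I'[t]).
\]
If the last term is nonzero, then $I'[t]$ is free. In that case $I'$ is feasible, because $I'[t']=I[t']$ for $t'<t$ and $I'[t']\subseteq I'[t]$ for $t'\ge t$. This proves the induction step. For $s=h$ each term is at most $1$, since the empty set of neurons has one cell.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i) Define a schedule backwards by
\[
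\alpha_{L,i}=0,\qquad\omega_{l,i}=\alpha_{l,i}+c_{l,i},\qquad\alpha_{l,i}=\max_{j\in B(i)}\omega_{l+1,j}\quad(l<L).
\]
Then $\omega_{1,j}$ is the largest weight $\sum_lc_{l,i_l}$ of a walk starting at $j$. Put $S_t=\{j:\omega_{1,j}>t\}$. If $t<\omega_{l,i}$, then $B^{l-1}(i)\subseteq S_t$. A feasible set $I$ therefore has $\#I[t]\le d\rho(S_t)$ for all $t$.

Choose a basis $F$ greedily in decreasing order of $\omega_{1,j}$, so that $\#(F\cap S_t)=\rho(S_t)$ for all $t$. Writing $c(I)=\sum_{(l,i,a)\in I}c_{l,i}$, we obtain
\[
c(I)=\int_0^\infty\#I[t]\,dt\le d\int_0^\infty\#(F\cap S_t)\,dt=d\sum_{j\in F}\omega_{1,j}=:\Lambda.
\]
Take $d$ copies of a heaviest walk from each $j\in F$. Their table lies in $\KK$ and has weight $\Lambda$, so $\Lambda\le\max_{k\in\KK}\sum c_{l,i}k_{l,i}$. The number of feasible sets is at most
\[
\sum_{\text{all }I}e^{\Lambda-c(I)}=e^\Lambda\prod_{l,i}(1+e^{-c_{l,i}})^{N_l},
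\]
and Lemma~\ref{lem:sweep} applies.

(ii) Give layer $l$ the interval $[L-l,L-l+1)$. In a feasible set, the numbers $x_i$ of neurons of layer $l$ at the nodes $i$ form a vector in $\mathcal Q_l$. Apply Lemma~\ref{lem:sweep} again.
\end{proof}

\section{Proof of the Lower Bounds}

\subsection{From Vertices to Regions}

Put $q_0=d$. We will choose matrices $w_l\in\R^{q_{l-1}\times q_l}$, vectors $\beta_l\in\R^{q_l}$ and scalars $\kappa,\gamma$. With $e_1$ the first unit vector of $\R^d$, these data define
\begin{align*}
\xi_l(X)&=P^lXe_1+\kappa P^{l-1}\one&&(l\ge1),\\
\tau_1(X)&=PXw_1+\one\beta_1^\top,\\
\tau_l(Y;X)&=PYw_l+\one\beta_l^\top+\gamma\,\xi_l(X)\one^\top&&(l\ge2).
\end{align*}
Fix a complement $E_0$ of the kernel of $X\mapsto PX$ in $\R^{D\times d}$. It has dimension $n$. For $T\subseteq V\times[q]$, let $E(T)$ be the space of $D\times q$ matrices supported on $T$. Let $Q(T)$ be the set of matrices in $E(T)$ with all entries in $(-1,1)$.

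An affine map $\tau:E\to\R^{D\times q}$ is \emph{simple at $T$} if two conditions hold. First, its entries indexed by $T$ define a bijection $E\to\R^T$. Second, at the point where these entries vanish, called the \emph{vertex}, no other entry vanishes.

A sequence $(T_1,\dots,T_L)$ of $n$-element sets $T_l\subseteq V\times[q_l]$ is \emph{good} if
\begin{itemize}
\item $\tau_1$ on $E_0$ is simple at $T_1$, and its vertex $X^*$ satisfies $\xi_1(X^*)>0$ entrywise;
\item for each $l\ge2$, the map $\tau_l(\,\cdot\,;X^*)$ on $E(T_{l-1})$ is simple at $T_l$.
\end{itemize}

\begin{lemma}\label{lem:fold}
If $q_l(m_l+3)+1\le N_l$ for all $l$, then $\RN$ is at least $\prod_lm_l^n$ times the number of good sequences.
\end{lemma}

\begin{proof}
Multiplying $\gamma,\beta_2,\dots,\beta_L$ by a common positive factor preserves goodness and scales all vertices for $l\ge2$ by that factor. We may thus assume that each such vertex lies in its cube $Q(T_{l-1})$.

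\emph{The network.} Let $\phi_m$ be the continuous function that vanishes outside $[0,m+2]$, is affine between consecutive integers, and has $\phi_m(s)=(-1)^s$ for $s\in[m+1]$. It is a linear combination of the $m+3$ functions $\sigma(t-s)$, $0\le s\le m+2$, with no constant term. For $s\in[m]$ it maps $(s,s+1)$ bijectively onto $(-1,1)$.

For positive $\varepsilon_1,\dots,\varepsilon_L$ and an input $X$, define
\begin{align*}
t^{(1)}&=\tau_1(X),&y^{(1)}&=\sigma(\xi_1(X)),\\
t^{(l)}&=PY^{(l-1)}w_l+\one\beta_l^\top+\gamma Py^{(l-1)}\one^\top,&y^{(l)}&=\sigma(Py^{(l-1)})\qquad(l\ge2),
\end{align*}
where $Y^{(l)}=\phi_{m_l}(t^{(l)}/\varepsilon_l)$ entrywise. Layer $l$ has the channel $y^{(l)}$ and the channels
\[
\sigma\bigl(t^{(l)}_{\cdot,a}-s\varepsilon_l\one\bigr),\qquad a\in[q_l],\quad 0\le s\le m_l+2.
\]
Unused channels get weight $0$ and bias $1$. The columns of $Y^{(l)}$ are linear combinations of the channels of layer $l$. So this is a GCN with shared weights and shared biases.

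\emph{Signatures.} In layer $l$, say that a matrix $t$ has \emph{signature} $(T,s)$, where $s\in[m_l]^T$, if
\[
t_{ia}/\varepsilon_l\in(s_{ia},s_{ia}+1)\ \text{ for }(i,a)\in T,\qquad t_{ia}/\varepsilon_l\notin[0,m_l+2]\ \text{ for }(i,a)\notin T.
\]
This is an open condition on $t$. It makes all pre-activations of the zigzag channels nonzero, and their signs determine $(T,s)$. It therefore suffices to find, for each good sequence and all $s_l\in[m_l]^{T_l}$, an input with $\xi_1>0$ and signatures $(T_1,s_1),\dots,(T_L,s_L)$. At such an input $y^{(l)}=\xi_l>0$ in every layer, so no pre-activation vanishes.

\emph{One step.} Suppose that $\tau$ is simple at $T$ with vertex $p$, and let $s\in[m_l]^T$ and $Y\in Q(T)$. There is a unique point $p'$ at which, for each $(i,a)\in T$, the number $\tau_{ia}/\varepsilon_l$ is the preimage of $Y_{ia}$ under $\phi_{m_l}$ in $(s_{ia},s_{ia}+1)$. As $\varepsilon_l\to0$, we have $p'\to p$ uniformly in $s$ and $Y$. The entries of $\tau(p)$ outside $T$ are nonzero. Hence, for small $\varepsilon_l$,
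\begin{equation}\label{eq:step}
\tau(p')\text{ has signature }(T,s),\qquad\phi_{m_l}(\tau(p')/\varepsilon_l)=Y.
\end{equation}

\emph{All layers.} There are finitely many good sequences. Fix $\varepsilon_2,\dots,\varepsilon_L$ so small that \eqref{eq:step} holds for all their maps $\tau_l(\,\cdot\,;X^*)$, with $p'\in Q(T_{l-1})$. Now take a good sequence and $s_1,\dots,s_L$. Starting from $Y_L=0$ and working backwards, we obtain $Y_l\in Q(T_l)$ such that, for $l\ge2$, the matrix $\tau_l(Y_{l-1};X^*)$ has signature $(T_l,s_l)$ and is folded to $Y_l$.

Apply the step to $\tau_1$, $s_1$ and $Y_1$. For small $\varepsilon_1$ it gives an input $X$ with first signature $(T_1,s_1)$ and $Y^{(1)}=Y_1$. As $\varepsilon_1\to0$ we have $X\to X^*$. Hence $y^{(l)}\to\xi_l(X^*)>0$, and by induction $t^{(l)}\to\tau_l(Y_{l-1};X^*)$ for $l\ge2$. By openness, $X$ has all the required signatures once $\varepsilon_1$ is small. One value of $\varepsilon_1$ serves all of the finitely many choices.
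\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use Rado's theorem \cite{rado} in the following form. One can choose linearly independent vectors, one from each of $n$ given subspaces, if and only if any $j$ of the subspaces span a space of dimension at least $j$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
We may assume that $q_l\ge n$ for all $l\ge1$. Call $a$ the \emph{color} of $(i,a)$. Call $(T_1,\dots,T_L)$ a \emph{rainbow sequence} if the elements of each $T_l$ have distinct colors and the table $k_{l,i}=\#\{a:(i,a)\in T_l\}$ belongs to $\KK$. The number of rainbow sequences is
\[
\sum_{k\in\KK}\prod_l\frac{(q_l)_n}{\prod_ik_{l,i}!}=K\prod_l(q_l)_n.
\]
By Lemma~\ref{lem:fold}, it suffices to make all of them good. Put $\gamma=1$ and choose the other data in the following order.

\emph{Step 1: the matrices $w_l$.} Consider the spaces $F_i=\{X\mapsto(PXw)_i:w\in\R^d\}$ of linear forms on $E_0$. We have $\dim\sum_{i\in S}F_i=d\rho(S)\ge k_1(S)$. Rado's theorem gives $n$ independent forms, of which $k_{1,i}$ come from $F_i$. The elements of $T_1$ use different columns of $w_1$, so some $w_1$ realizes these forms. Thus the determinant of the linear part of $(\tau_1)_{T_1}$ is a nonzero polynomial in $w_1$.

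For $l\ge2$, the linear part of $(\tau_l)_{T_l}$ on $E(T_{l-1})$ has entries
\[
P_{ji}(w_l)_{ab},\qquad(j,b)\in T_l,\quad(i,a)\in T_{l-1}.
\]
Different entries involve different variables. The $n$ walks defining $k$ give a perfect matching between $T_{l-1}$ and $T_l$ along which $P_{ji}>0$. So this determinant is a nonzero polynomial as well. Fix the $w_l$ so that none of these finitely many determinants vanishes and $w_1$ has no zero column.

This gives the first condition of simplicity. For the second, note that with the other data fixed, the vertex $p$ of $\tau_l$ at $T_l$ is a bijective affine function of the $n$ coordinates of $\beta_l$ indexed by the colors of $T_l$. For $(j,b)\notin T_l$, consider $(\tau_l(p))_{jb}$ as an affine function of $\beta_l$. If $b$ is not a color of $T_l$, then $(\beta_l)_b$ has coefficient $1$ in it. Otherwise $(i,b)\in T_l$ for some $i\ne j$, and the function equals
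\begin{equation}\label{eq:diff}
(\tau_l(p))_{jb}-(\tau_l(p))_{ib}.
\end{equation}
The bias cancels in this difference. So it is enough that \eqref{eq:diff} is not identically zero as a function of $p$.

\emph{Step 2: $\beta_1$ and $\kappa$.} For $l=1$, the function \eqref{eq:diff} is a nonzero linear form on $E_0$, since $P$ has distinct rows and $w_1$ has no zero column. Likewise $X\mapsto(P^lXe_1)_j-(P^lXe_1)_i$ is a nonzero linear form on $E_0$ for $i\ne j$ and $l\in[L]$, since $P^l$ has distinct rows. Choose $\beta_1$ outside finitely many hyperplanes. Then $\tau_1$ is simple at every $T_1$ that occurs, and at its vertex each vector $P^lX^*e_1$ has distinct entries.

An equality between two entries of $\xi_l(X^*)$ now holds for at most one value of $\kappa$. Choose $\kappa$ so large that all vectors $\xi_l(X^*)$ are positive and have distinct entries.

\emph{Step 3: $\beta_l$ for $l\ge2$.} The affine function \eqref{eq:diff} of $p$ has constant term $\xi_l(X^*)_j-\xi_l(X^*)_i\ne0$. Choosing $\beta_l$ outside finitely many hyperplanes therefore makes every rainbow sequence good.
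\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
We may assume that $q_l\ge d$. Choose $v_l\in\R^{d\times q_l}$ and $\beta_l$ as the normals and offsets of $q_l$ hyperplanes in general position in $\R^d$. Thus any $d$ normals are independent and no $d+1$ hyperplanes meet. Put $\gamma=0$, $w_1=v_1$, and $w_l=v_{l-1}^\top v_l$ for $l\ge2$.

Let each $T_l$ contain exactly $d$ elements at every node, with no condition on colors. Since $P$ is invertible, $X\mapsto PX$ is a bijection of $\R^{D\times d}$, and $Y\mapsto PYv_{l-1}^\top$ is a bijection from $E(T_{l-1})$ to $\R^{D\times d}$. In these coordinates, $\tau_l$ applies the chosen arrangement to each row separately, so it is simple at $T_l$. For large $\kappa$, all $\prod_l\binom{q_l}d^D$ such sequences are good. Apply Lemma~\ref{lem:fold}.
\end{proof}

\section{Proof of the Main Theorem and of the Leading Constants}

\begin{lemma}\label{lem:qm}
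If $N\ge16\nu$ for a positive integer $\nu$, there are positive integers $q,m$ with $q(m+3)+1\le N$ and $(q)_\nu m^\nu\ge N^\nu(1-4\sqrt{\nu/N})^\nu$.
\end{lemma}

\begin{proof}
Put $\lambda=\sqrt{\nu/N}\le1/4$ and $h=\lceil2/\lambda\rceil$. Take $m=h-3$ and $q=\lfloor(N-1)/h\rfloor$. Then $q+1\ge N/h$ and $\lambda^2h\le2\lambda+\lambda^2<1$. Hence $q\ge\nu$, and
\[
(q-\nu+1)m\ge N(1-\lambda^2h)(1-3/h)\ge N\bigl(1-2\lambda-\lambda^2-\tfrac32\lambda\bigr)\ge N(1-4\lambda).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:round}
We have $K\ge(e^2\sqrt{d+1})^{-DL}\,e^{n\HH_L}(e/n)^{nL}$.
\end{lemma}

\begin{proof}
We use the integrality theorem of Edmonds and Giles \cite{eg}. Take a digraph with integer lower and upper bounds on its arcs, and an integer-valued submodular function $g$ on its vertex subsets. Consider the arc vectors within these bounds whose net outflow from each vertex set $S$ is at most $g(S)$. The theorem says that they form a polytope with integer vertices.

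Let $p^*_l$ be the marginals of an optimal admissible distribution, and put $x_{l,i}=np^*_{l,i}$. Form a digraph on vertices $(l,i)^-$, $(l,i)^+$ and a sink $*$. The arc $(l,i)^-\to(l,i)^+$ has bounds $\lfloor x_{l,i}\rfloor$ and $\lceil x_{l,i}\rceil$. The arcs $(l,i)^+\to(l+1,j)^-$ for $j\in B(i)$, and the arcs $(L,i)^+\to*$, have bounds $0$ and $n$. Use the submodular function
\[
g(S)=d\rho(\{i:(1,i)^-\in S\})-n\,\mathbf 1_{\{*\in S\}}.
\]
In the resulting polytope, the vertices $(1,i)^-$ have total net outflow at most $n$, the sink has at most $-n$, and each other vertex has at most $0$. Net outflows sum to zero, so these are equalities. An integer point is thus a flow of value $n$, which decomposes into $n$ walks with table in $\KK$.

The optimal distribution, multiplied by $n$, gives a point of the polytope. Writing it as a convex combination of vertices yields a random table $k\in\KK$ with $\mathbb Ek_{l,i}=x_{l,i}$ and $k_{l,i}\in\{\lfloor x_{l,i}\rfloor,\lceil x_{l,i}\rceil\}$.

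Consider one entry $k$, with mean $x>0$. Its variance is at most $x$, and $k\log(k/x)\le k(k-x)/x$. Hence $\mathbb E[k\log k]\le x\log x+1$, which also holds for $x=0$. Stirling's bound gives $\log k!\le k\log k-k+1+\frac12\log(1+k)$ for all integers $k\ge0$. By concavity and $n\le dD$, we have $\sum_i\log(1+k_{l,i})\le D\log(1+d)$. Therefore
\[
\mathbb E\sum_{l,i}\log k_{l,i}!\le nL\log\frac ne-n\HH_L+DL\Bigl(2+\frac12\log(1+d)\Bigr).
\]
Some table in $\KK$ meets this bound, and its term in $K$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} The marginals of admissible distributions form a convex polytope, which contains $k/n$ for every $k\in\KK$. Every node belongs to a basis, so averaging the walks of Remark~\ref{rem:H} gives a point with all coordinates positive. Since $-x\log x$ has infinite slope at $0$, the maximizer $p^*$ is positive too. The first-order condition at $p^*$ then gives
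\[
\sum_{l,i}k_{l,i}\log\frac1{p^*_{l,i}}\le n\HH_L\qquad(k\in\KK).
\]
We have $np^*_{l,i}\le\nu$: this is trivial for $\nu=n$, and for $r=D$ each $p^*_l$ is uniform. So the numbers $c_{l,i}=\log(N_l/(np^*_{l,i}))$ are positive. They satisfy
\[
\max_{k\in\KK}\sum_{l,i}c_{l,i}k_{l,i}\le n\HH_L+n\sum_l\log\frac{N_l}n,\qquad\prod_{l,i}(1+e^{-c_{l,i}})^{N_l}\le e^{nL}.
\]
Theorem~\ref{thm:upper}(i) gives $\RN\le\Phi$.

\emph{Lower bound.} If $r<D$, combine Theorem~\ref{thm:lower}(i), Lemma~\ref{lem:qm} with $\nu=n$, and Lemma~\ref{lem:round}. If $r=D$, then $\Phi=\prod_l(eN_l/d)^n$. Theorem~\ref{thm:lower}(ii) and Lemma~\ref{lem:qm} with $\nu=d$ give
\[
\RN\ge(d!)^{-DL}\prod_lN_l^n\bigl(1-4\sqrt{d/N_l}\bigr)^n,
\]
and $d!\le e\sqrt d\,(d/e)^d$ completes the proof of \eqref{eq:main}. Taking $nL$-th roots gives \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:const}]
The lower bound follows from Theorem~\ref{thm:lower}(i) and Lemma~\ref{lem:qm} with $\nu=n$. Every $x\in\mathcal Q_l$ has $x(V)\le n$, so the $l$-th factor in Theorem~\ref{thm:upper}(ii) is $(C_l+o(1))N_l^n$.
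\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}]
For $L=1$ we have $K=C_1$. If $r=D$, then $\rho(S)=\#S$, and \eqref{eq:hall} forces $k_1=(d,\dots,d)$. For $L=2$, the remaining conditions are $k_2(V)=n$ and $k_2(S)\le d\,\#B(S)$. Hence $K=C_1C_2$ with $C_1=(d!)^{-D}$. In both cases the bounds of Corollary~\ref{cor:const} coincide.
\end{proof}

\section{Proof of the Comparison Results}

\begin{proof}[Proof of Theorem~\ref{thm:typical}]
For invertible $\hat A$ we have $C_1=(d!)^{-D}$ and $C_l\le D^n/n!$, so $\overline c\le C^*$. Put $k_1=(d,\dots,d)$. Independently for each $l\ge2$, let $k_l$ count the positions of $n$ independent uniform nodes. Then $K/C^*$ is the probability that $k_{l+1}(S)\le k_l(B(S))$ for all $l<L$ and all $S$. By Corollary~\ref{cor:const}, it remains to bound the probability of failure.

(i) Only nonempty proper subsets $S$ can fail, and for these $\#B(S)\ge\#S+1$ by connectedness. So $k_{l+1}(S)-k_l(B(S))$ has mean at most $-d$. It is a sum of at most $2n$ independent variables, each in an interval of length $1$. By Hoeffding's inequality it is positive with probability at most $e^{-d^2/n}=e^{-d/D}$. Take a union bound over $l$ and $S$.

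(ii) A random symmetric matrix with independent fair $0/1$ entries above the diagonal and any fixed diagonal is invertible with probability $1-o(1)$ \cite[Theorem 6.5]{ctv}. Apply this to $I+A$, and apply Hoeffding's inequality to the neighborhoods. It follows that almost all graphs have invertible $\hat A$ and satisfy $\#B(i)\ge0.4D$ and $\#B(\{i,j\})\ge0.7D$ for all $i\ne j$. Fix such a graph with $D\ge4$.

Call a vector $x\ge0$ with $x(V)=n$ \emph{typical} if, for all $i\ne j$,
\[
x_i\le n/3,\qquad x(B(i))\ge n/3,\qquad x(B(\{i,j\}))\ge2n/3.
\]
The row $k_1$ is typical. For a later row, each of these at most $D^2$ conditions fails only after a deviation of at least $n/30$ from the mean. This has probability at most $e^{-n/450}$.

It remains to check that typical vectors $x,x'$ satisfy $x'(S)\le x(B(S))$. This is immediate if $\#S\le1$ or $B(S)=V$. Otherwise choose $j\notin B(S)$. Then $S\cap B(j)=\varnothing$, so $x'(S)\le2n/3\le x(B(S))$.
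\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Name the hubs $u,v$, the attached paths $u,a_i,b_i$, and the leaves at $v$ by $f_i$. Put $V_1=\{a_i,b_i:i\in[s]\}$ and $V_2=\{f_i:i\in[s]\}$. There are no twins and $D=3s+2$. The rank function can be computed from $I+A$.

The rows indexed by $V_1$ span $e_u$ and the vectors $e_{a_i}+e_{b_i}$, so $\rho(V_1)=s+1$. Row $v$ minus the rows of $V_2$ equals $e_u+(1-s)e_v$. Thus $v$ and $V_2$ add $e_v$ and all $e_{f_i}$ to the span, and row $u$ adds $\sum_ie_{a_i}$. Hence $r=2s+3$. A basis consists of $u$, $v$, all of $V_2$, both nodes of one pair $\{a_i,b_i\}$, and one node of every other pair. The constraints $p_1(V_1)\le(s+1)/r$ and $p_{1,j}\le1/r$ for $j\notin V_1$ add up to $1$, so they are equalities for every admissible distribution.

Take a walk that stays at a uniform element of a uniform basis. Its position is uniform within $V_1$ and within $V_2$, each of mass $\frac12+o(1)$. Its entropy is
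\[
\log2+\tfrac12\log(2s)+\tfrac12\log s+o(1)=\log(2\sqrt2\,s)+o(1).
\]
This gives the lower bound on $\HH_L$.

For an optimal distribution, put $\eta_l=p_l(\{u,v\})$. Then $H(p_l)\le\log4+(1-\eta_l)\log D$. Comparing with the lower bound gives $\sum_l\eta_l=O(1/\log s)$. A walk can pass between $V_1$ and $V_2$ only through the hubs, so $p_l(V_1)$ and $p_l(V_2)$ are $\frac12+o(1)$ for every $l$. Conditioning on the three parts $V_1$, $V_2$, $\{u,v\}$ gives $H(p_l)\le\log(2\sqrt2\,s)+o(1)$. This proves the formula for $\HH_L$.

The tree has diameter $4$, so $C_l=D^n/n!$ for $l\ge5$. For $l\le4$ we have $C_l\ge C_1$, and Lemma~\ref{lem:round} with $L=1$ bounds $C_1$ from below. Theorem~\ref{thm:main} gives $\overline c\le e^{n\HH_L}(e/n)^{nL}$. The lower limit in the statement is therefore at least
\[
4\HH_1+(L-4)\log D-\HH_L=(L-4)\log\frac3{2\sqrt2}+o(1).\qedhere
\]
\end{proof}

\end{document}
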